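# A Trichotomy for Synthesizing Strictly-Uniform Strategies over Regular Relations with Arbitrary Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy is strictly uniform when its outcomes satisfy a temporal formula whose modalities range over related outcomes of that same strategy. We fix a relation ⇝ on words and let any number of observers apply it to their own, possibly erasing, observations of the play. Decidability of synthesis then depends on how many sets the modality of ⇝ can define. For a rational relation, synthesis is decidable for all formulas exactly when this number is finite, that is, when the relation is recognizable. For a regular (synchronous) relation, synthesis is decidable for positive safety formulas exactly when the number is at most countable. The latter condition is itself decidable, and it holds exactly when finite memory suffices for positive formulas. Decidability for positive safety formulas and finite memory for positive formulas also hold for every rational well-quasi-order. For the subword order, with the alphabet in the input, positive safety synthesis is $\mathbf F_{\omega^\omega}$-complete.

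## 1 Introduction

Many requirements on a strategy compare several of its outcomes. A process must act alike in situations that look alike to it, and an observer knows a fact only if it holds in all the plays that she considers possible. Maubert, Pinchinat and Bozzelli [15] express such requirements by adding to LTL a modality $\mathsf R$, interpreted by a rational relation between finite plays. This relation need not be an equivalence: plausibility preorders are among their motivations. They solve the *fully-uniform* synthesis problem, where $\mathsf R$ ranges over all plays. For the *strictly-uniform* problem, where $\mathsf R$ ranges over the outcomes of the strategy being built, they conjecture undecidability and ask for classes of relations that make it decidable.

The conjecture was confirmed in [14, 5], where the problem was also solved for recognizable relations. Such a relation sees only a bounded amount of information about a play. The other decidability results that we know of keep perfect recall and restrict who observes what. They concern a single agent [17], a single active player assisted by passive observers [3], or broadcast and hierarchical systems [18] (see [13] for a discussion). For distributed synthesis with perfect recall, which is undecidable in general [20], the decidable architectures have been classified [9].

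We take the complementary view: we leave the architecture free and classify the relations. A fixed relation ⇝ describes how observations are compared, and an instance may contain any number of observers, each of whom sees some positions and misses others. The relevant invariant is the number of *$\mathsf R$-sets*, the sets of observations on which a formula $\mathsf R\varphi$ can hold. For regular relations we obtain the following trichotomy.

| Number of $\mathsf R$-sets | All formulas | Positive safety formulas | Finite memory for positive formulas |
|---|---|---|---|
| finite | decidable | decidable | suffices |
| countably infinite | undecidable | decidable | suffices |
| uncountable | undecidable | undecidable | does not suffice |

The first line is the recognizable case of [14]. The column "All formulas" holds for every rational relation, so that result cannot be extended to any other rational relation when observers are arbitrary. The second line is a new decidable class, in which observers may be incomparable and may retain unbounded information. Its conclusions also hold for all non-recognizable rational well-quasi-orders, regular or not.

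Several classical ideas enter the proofs. The link between well-quasi-orders and regularity goes back to [10, 8]. Searching in parallel for a regular certificate and a finite refutation is Pachl's method [19]. Lemma 9 adapts to arbitrary relations the decomposition of downward-closed sets into finitely many ideals (see [4]), and our use of $\omega$-regular codes is in the spirit of [11].

Section 2 recalls standard material. Section 3 defines the problem and states the results, which Section 4 illustrates. Section 5 contains the proofs, and Section 6 discusses the limits of the classification.

## 2 Preliminaries

An *arena* $\mathcal G=(V,E,v_0,\ell)$ is a finite graph without dead ends. Its positions are split between Players 1 and 2, $v_0$ is initial, and $\ell$ labels positions with sets of propositions. We do not require the players to alternate. In our reductions, alternation can be restored by inserting unlabelled, unobserved positions.

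A *strategy* $\sigma$ of Player 1 chooses a successor after each finite play that ends in one of her positions. We write $\mathrm{Out}(\sigma)$ for the set of infinite plays that follow it, and $\pi[0,j]$ for the prefix of $\pi$ up to time $j$. A strategy has *finite memory* if a finite automaton computes it.

A relation ${\leadsto}\subseteq\Gamma^*\times\Gamma^*$ is *rational* if a finite transducer accepts it. It is *regular* if it is accepted by a finite automaton that reads both words synchronously, the shorter one being padded. It is *recognizable* if it is a finite union of products of regular languages. We let

$$\mathrm{pre}(Y)=\{u\mid \exists v\in Y,\ u\leadsto v\},\qquad \mathrm{post}(X)=\{v\mid \exists u\in X,\ u\leadsto v\}.$$

Rational relations are closed under converse and composition, and they effectively preserve regular languages [2].

We use two facts about monadic second-order logic (MSO).

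- Satisfiability of MSO over the tree $V^*$ is decidable, and a satisfiable formula is satisfied by regular sets [21].
- MSO over $(\mathbb N,<)$ effectively defines the $\omega$-regular languages [6]. Such a language either contains only ultimately periodic words, or contains a set $z\{z_0,z_1\}^\omega$ with $z_0\neq z_1$ and $|z_0|=|z_1|$. One can decide which case holds: write the language as a finite union of nonempty sets $UW^\omega$, and test whether some $W$ contains two non-commuting words.

A sequence $w_0,w_1,\dots$ is *bad* for a preorder $\preceq$ if there are no $i<j$ with $w_i\preceq w_j$. A *well-quasi-order* (wqo) is a preorder without infinite bad sequences. In a wqo, every set has the same upward closure as one of its finite subsets. The scattered subword order $\sqsubseteq$ is a rational wqo [10].

The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(p(n))$, where $F_{\omega^\omega}$ is the fast-growing function of index $\omega^\omega$ and $p$ is multiply recursive. Hardness refers to multiply-recursive reductions. Applying a primitive recursive function to the time bound does not change the class [22].

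## 3 Uniform strategies

We use the logic RLTL of [15] with several modalities, in negation normal form:

$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf W\,\varphi\mid \mathsf R_i\varphi\mid\hat{\mathsf R}_i\varphi .$$

Here $\mathsf W$ is the weak until and $\hat{\mathsf R}_i$ is $\neg\mathsf R_i\neg$. General negation, $\mathsf F$ and $\mathsf G$ are abbreviations. A formula is *positive* if it contains no $\hat{\mathsf R}_i$. It is a *safety* formula if it contains no $\mathsf U$.

Let $\leadsto_1,\dots,\leadsto_n$ be relations between finite plays and $\Pi$ a set of infinite plays. Temporal operators have their usual meaning, and

$$\Pi,\pi,j\models\mathsf R_i\varphi\quad\text{if}\quad \Pi,\pi',j'\models\varphi\ \text{ whenever }\pi'\in\Pi\text{ and }\pi[0,j]\leadsto_i\pi'[0,j'].$$

A strategy $\sigma$ is *strictly uniform* for $\varphi$ if $\mathrm{Out}(\sigma),\pi,0\models\varphi$ for all $\pi\in\mathrm{Out}(\sigma)$.

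**Definition 1.** Fix a relation ⇝ on $\Gamma^*$. An instance of $\mathrm{SU}(\leadsto)$ consists of an arena, *observations* $h_1,\dots,h_n:V\to\Gamma\cup\{\varepsilon\}$, and a formula $\varphi$. Each $h_i$ is extended to a morphism, and $\rho\leadsto_i\rho'$ means $h_i(\rho)\leadsto h_i(\rho')$. The question is whether Player 1 has a strictly-uniform strategy for $\varphi$.

**Definition 2.** An *$\mathsf R$-set* of ⇝ is a set $\Gamma^*\setminus\mathrm{pre}(Y)$, where $Y\subseteq\Gamma^*$ is arbitrary. A relation is *tame* if it is rational and all its $\mathsf R$-sets are regular.

If $Y$ is the set of observations at which $\varphi$ can fail, then $\Gamma^*\setminus\mathrm{pre}(Y)$ is the set at which $\mathsf R\varphi$ holds. The $\mathsf R$-sets of an equivalence are the unions of classes, and those of a preorder are the upward-closed sets.

**Theorem 1.** *For a rational relation ⇝, the following are equivalent:*

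1. *⇝ has finitely many $\mathsf R$-sets;*
2. *⇝ is recognizable;*
3. *$\mathrm{SU}(\leadsto)$ is decidable.*

**Theorem 2.** *For a regular relation ⇝, the following are equivalent:*

1. *⇝ has at most countably many $\mathsf R$-sets;*
2. *⇝ is tame;*
3. *every solvable instance of $\mathrm{SU}(\leadsto)$ with a positive formula has a finite-memory solution;*
4. *$\mathrm{SU}(\leadsto)$ is decidable for positive safety formulas.*

*These conditions can be decided from an automaton for ⇝. Condition 2 implies conditions 3 and 4 for every rational relation.*

In both theorems, undecidability already holds with four observers and a fixed formula without nested modalities.

**Theorem 3.** *With the alphabet as part of the input, $\mathrm{SU}(\sqsubseteq)$ is $\mathbf F_{\omega^\omega}$-complete for positive safety formulas. For positive formulas it is recursively enumerable and undecidable. Both lower bounds hold with one observer.*

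## 4 Concrete examples

**Proposition 4.** *A rational wqo and its converse are tame. Composing a tame relation on either side with a rational relation gives a tame relation.*

**Proof.** An upward-closed set of a wqo is the image of a finite set, so it is regular if the wqo is rational. Downward-closed sets are complements of upward-closed ones. For a composition, compute the preimage of a set factor by factor. It is regular after the tame factor, and it remains so. ∎

In particular, the relations $\leadsto_i$ of Definition 1 are tame when ⇝ is.

### 4.1 Monotone distributed strategies

Let Player 1 stand for a team of $n$ processes. Let $x_i$ and $y_i$ mark the positions where process $i$ has just answered yes and no, respectively. Consider the positive safety formula

$$\mathtt{Mono}_n:=\mathsf G\bigwedge_{i\le n}(x_i\rightarrow\mathsf R_i\neg y_i).$$

When ⇝ is a preorder, this formula says that the answers of each process are given by an upward-closed set of its own observations. For equality, it says that the processes are observation-based, and we recover distributed synthesis. For the subword order, it says that losing messages never turns a no into a yes.

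Over $\{0,1\}$, equality, equality of lengths, the prefix order and the lexicographic order have uncountably many $\mathsf R$-sets. The order by length and the length-lexicographic order have a countable infinity of them. So does the relation $\neq$, whose $\mathsf R$-sets are $\emptyset$, the singletons and $\Gamma^*$.

By Theorem 2 and Proposition 4, monotone processes can be synthesized from safety specifications in every architecture, for every rational wqo.

### 4.2 Plausibility orders

Let $\rho'\preceq\rho$ mean that $\rho'$ is at least as plausible as $\rho$, for instance because it contains no more faults. Taking ⇝ to be $\succeq$, the formula $\mathsf R\varphi$ says that $\varphi$ holds in all outcomes that are at least as plausible as the current one.

Call a relation *Noetherian* if every set $Y$ has a finite subset $F$ with $\mathrm{pre}(F)=\mathrm{pre}(Y)$. If $\preceq$ is a rational wqo, then $\succeq$ is tame and Noetherian. For such orders, Proposition 5 gives finite memory for all formulas, positive or not.

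## 5 Synthesizing strictly-uniform strategies

### 5.1 Tame relations

**Proposition 5.** *Let $\leadsto_1,\dots,\leadsto_n$ be tame relations between plays, and assume that $\leadsto_i$ is Noetherian whenever $\hat{\mathsf R}_i$ occurs in $\varphi$. If some strategy is strictly uniform for $\varphi$, then some finite-memory strategy is.*

**Proof.** Let $\sigma$ be strictly uniform, and evaluate formulas in $\mathrm{Out}(\sigma)$. We attach a set $P_\theta$ to each modal subformula $\theta$. In what follows, pre and post refer to the relation of $\theta$.

- For $\theta=\mathsf R_i\psi$, let $Y_\theta$ be the set of prefixes $\pi[0,j]$ of outcomes such that $\psi$ fails at $(\pi,j)$. Let $P_\theta$ be the complement of $\mathrm{pre}(Y_\theta)$.
- For $\theta=\hat{\mathsf R}_i\psi$, define $Y_\theta$ with "holds" in place of "fails", and let $P_\theta=\mathrm{pre}(Y_\theta)$. Choose a finite $F_\theta\subseteq Y_\theta$ with $P_\theta=\mathrm{pre}(F_\theta)$.

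Each $P_\theta$ is regular, and $\theta$ holds at $(\pi,j)$ exactly when $\pi[0,j]\in P_\theta$. Let $\psi^\circ$ be the LTL formula obtained from $\psi$ by replacing each maximal modal subformula $\theta$ with the test "the current prefix is in $P_\theta$". Consider the following conditions on a strategy $\sigma'$.

- (a) All outcomes satisfy $\varphi^\circ$ at time 0.
- (b) For $\theta=\mathsf R_i\psi$, every outcome satisfies $\psi^\circ$ at each of its prefixes that lies in $\mathrm{post}(P_\theta)$.
- (c) For $\theta=\hat{\mathsf R}_i\psi$, every $\rho\in F_\theta$ is a prefix of an outcome that satisfies $\psi^\circ$ at $\rho$.

The strategy $\sigma$ meets these conditions. They involve only fixed regular sets, so they form an MSO property of the tree of $\sigma'$. Hence a finite-memory strategy $\sigma'$ meets them too.

By induction on $\psi$, if an outcome $\pi$ of $\sigma'$ satisfies $\psi^\circ$ at time $j$, then $\mathrm{Out}(\sigma'),\pi,j\models\psi$. Indeed, the Boolean and temporal operators are monotone, (b) handles $\mathsf R_i$, and (c) handles $\hat{\mathsf R}_i$. By (a), $\sigma'$ is strictly uniform. ∎

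**Proposition 6.** *Under the assumptions of Proposition 5, with relations given by transducers, the existence of a strictly-uniform strategy is semi-decidable. It is decidable if, in addition, $\varphi$ is a safety formula and every play has finitely many $\leadsto_i$-successors whenever $\hat{\mathsf R}_i$ occurs in $\varphi$.*

**Proof.** A given finite-memory strategy can be checked by eliminating modalities from the inside out, as in [15]. Once the sets $P_{\theta'}$ of the inner subformulas are known, $Y_\theta$ is effectively regular, and hence so is $P_\theta$. It then remains to check (a). Enumerating finite-memory strategies therefore finds a solution if there is one.

Under the additional assumptions, we show that the absence of a solution is semi-decidable too. Pairs $(\sigma,\tau)$ of strategies of the two players are the branches of a computable tree with computably bounded branching. Call a set of branches *effectively closed* if its complement is a recursively enumerable union of cylinders. Such sets are closed under finite unions, effective countable intersections and universal quantification over a strategy. By König's lemma they are also closed under existential quantification over a strategy, and their emptiness is semi-decidable.

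Let $\pi_{\sigma,\tau}$ be the play produced by $\sigma$ and $\tau$. We claim that

$$S_{\psi,j}=\{(\sigma,\tau)\mid \mathrm{Out}(\sigma),\pi_{\sigma,\tau},j\models\psi\}$$

is effectively closed, uniformly in $j$, for each subformula $\psi$. This is immediate for literals, $\wedge$, $\vee$ and $\mathsf X$. For the weak until,

$$S_{\psi\mathsf W\chi,j}=\bigcap_{k\ge j}\Big(S_{\psi,k}\cup\bigcup_{j\le l\le k}S_{\chi,l}\Big).$$

A pair $(\sigma,\tau)$ lies in $S_{\mathsf R_i\psi,j}$ when, for all $\tau'$ and $j'$,

$$\pi_{\sigma,\tau}[0,j]\leadsto_i\pi_{\sigma,\tau'}[0,j']\quad\text{implies}\quad(\sigma,\tau')\in S_{\psi,j'}.$$

The premise is decidable from finite parts of the strategies, so this set is effectively closed. For $\hat{\mathsf R}_i\psi$, the quantifiers on $\tau'$ and $j'$ are existential. The successors of the plays of length $j+1$ form a finite, effectively regular set, which gives a computable bound on $j'$. This proves the claim.

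The strictly-uniform strategies thus form the effectively closed set $\{\sigma\mid\forall\tau,\ (\sigma,\tau)\in S_{\varphi,0}\}$, whose emptiness is semi-decidable. ∎

### 5.2 Non-recognizable relations

We now prove Theorem 1. The difficulty is that nothing is known about the shape of ⇝. We use the first length at which two $\mathsf R$-sets differ as a clock, and we arrange that either player alone can make this clock exact.

**Proof of Theorem 1.** Call the sets $\mathrm{pre}(\{v\})$ *columns*. The $\mathsf R$-sets are the complements of unions of columns, so condition 1 says that there are finitely many columns. This holds for recognizable relations. Conversely, suppose that there are finitely many columns. Each is regular, and finitely many words $u$ suffice to tell them apart. The set of words with a given column is then a Boolean combination of the regular sets $\mathrm{post}(\{u\})$. Hence ⇝ is recognizable.

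If ⇝ is recognizable, each $\leadsto_i$ is MSO-definable in the tree of plays, and so is strict uniformity. Decidability follows, as was shown with optimal complexity in [14].

Assume now that there are infinitely many columns. We reduce from the halting problem.

*An array.* From a Turing machine $M$ we build a finite set $C$ with two special symbols $\square,\top$, and a map $\delta:C^2\to C\setminus\{\square\}$. They define an array by

$$c(0,j)=c(i,0)=\square,\qquad c(i,j)=\delta\big(c(i-1,j),\,c(i,j-1)\big)\quad(i,j\ge1).$$

The cell $c(1,1)$ holds the initial state on a blank. The interiors of the even antidiagonals hold the successive configurations of $M$, on a tape that grows at both ends. Those of the odd antidiagonals hold pairs of adjacent cells of the preceding configuration, with $\square$ read as blank. A halting state produces $\top$, and $\delta$ returns $\top$ whenever an argument is $\top$. So if $M$ halts, then $c(m,m)=\top$ for all large $m$. Otherwise $\top$ never occurs.

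*The arena.* There are four observers. Player 2 first selects one of three components. In the first, Player 1 writes a word $v$, seen by all observers, then visits a position labelled $p$ and enters an unlabelled sink. The second component is the same, with $v'$ and $p'$.

The third component begins at a position labelled $\mathit{start}$. It stores a *claim* in $C$, initially $\top$, and repeats the following round.

1. Player 1 chooses $(c_1,c_2)$ such that $\delta(c_1,c_2)$ is the current claim. If there is no such pair, the play enters an unlabelled sink.
2. Player 2 chooses a direction $d\in\{1,2\}$, and the claim becomes $c_d$.
3. Player 1 writes a letter seen only by observer $d$. Player 2 writes a letter seen only by observer $d+2$.
4. The play visits four positions labelled $\mathit{chk}_1,\dots,\mathit{chk}_4$. They are also labelled $\mathit{bd}$ if the claim is $\square$.

Nothing else is observed. Let

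$$\mathit{stop}:=\bigvee_{i\le4}\big(\mathit{chk}_i\wedge\neg(\hat{\mathsf R}_ip\leftrightarrow\hat{\mathsf R}_ip')\big),\qquad \varphi:=\mathsf G\big(\mathit{start}\to(\neg \mathit{stop}\ \mathsf U\ (\mathit{stop}\wedge \mathit{bd}))\big).$$

*Correctness.* A strategy determines $v$ and $v'$. Let $Z$ be the symmetric difference of their columns, where the column of a word that is never completed counts as empty. At a position $\mathit{chk}_i$, the formula $\mathit{stop}$ holds exactly when the word seen by observer $i$ is in $Z$. If $Z$ is empty, then $\varphi$ fails. Otherwise let $w$ be a shortest word of $Z$, and let $m=\max(1,|w|)$.

Suppose that one player spells $w$ to each of the two observers that this player writes to. Then, whatever the opponent writes, *the first stop occurs in the first round in which some direction has been chosen $m$ times*. Indeed, if $w\ne\varepsilon$, all four observations are shorter than $w$ before that round, and one of them equals $w$ in that round. If $w=\varepsilon$, the first round stops because two observations are still empty.

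If $M$ halts, choose $m_0$ such that $c(m,m)=\top$ for all $m>m_0$. By the pigeonhole principle, two distinct columns agree on all words of length at most $m_0$. Player 1 selects them, so that $m>m_0$, and she spells $w$. After $i$ moves in direction 1 and $j$ in direction 2, she keeps the claim equal to $c(m-i,m-j)$. At the first stop the claim is $\square$, so $\varphi$ holds.

If $M$ does not halt, consider any strategy with $Z\neq\emptyset$. The initial claim differs from $c(m,m)$. Player 2 spells $w$, and he can always choose a direction that keeps the claim different from $c(m-i,m-j)$. Either the play enters the sink before any stop, or the claim at the first stop is not $\square$. So $\varphi$ fails. ∎

The reduction also applies to the one-modality problem of [15].

**Corollary 7.** *Let $\mathcal C$ be a class of rational relations that contains, with each relation ⇝ and for each rational function $f$, the relation $\{(\rho,\rho')\mid f(\rho)\leadsto f(\rho')\}$. If $\mathcal C$ has a non-recognizable member, then the strictly-uniform strategy problem with a single relation from $\mathcal C$ is undecidable.*

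**Proof.** In the arena above, let $f(\rho)=h_i(\rho)$ if $\rho$ ends in $\mathit{chk}_i$, and $f(\rho)=h_1(\rho)$ otherwise. This function is rational, and its modality can replace all four. ∎

### 5.3 Regular relations

Fix a regular relation ⇝, accepted by a deterministic automaton with state set $Q$. We show that if ⇝ is not tame, then it can test two infinite sequences for equality.

**Definition 3.** A *comparator* consists of two maps $a(s)=u\,f(s)\,u'$ and $b(s)=v\,g(s)\,v'$, where $u,u',v,v'$ are words and $f,g:\{0,1\}^*\to\Gamma^*$ are non-erasing morphisms, such that:

- $a(s)\leadsto b(s)$ for all $s$;
- $a(s)\not\leadsto b(t)$ whenever $s0$ and $t1$ are prefixes of a common infinite word.

A language $X$ has *width at most $k$* if, for each $n$, there are at most $k$ distinct residuals $w^{-1}X$ with $|w|=n$. We give $2^{\Gamma^*}$ the product topology.

**Lemma 8.** *Columns and limits of columns have width at most $|Q|$. Complementation preserves width, and finite unions preserve finite width. If $X$ has width at most $k$, then $\mathrm{pre}(X)$ and $\mathrm{post}(X)$ have width at most $2^{|Q|(k+1)}$.*

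**Proof.** For $|w|=n$, the residual of $\mathrm{pre}(\{v\})$ by $w$ is determined by the state reached on $w$ and the first $n$ letters of the padded $v$. Having width greater than $|Q|$ is witnessed by finitely many words, so the bound passes to limits. The Boolean operations are immediate.

The residual of $\mathrm{pre}(X)$ by $w$ is determined by two sets. The first consists of the pairs (state reached on $(w,v)$, residual $v^{-1}X$) with $|v|=n$. The second consists of the states reached on $(w,v)$ with $v\in X$ and $|v|<n$. This gives the bound, and post is symmetric. ∎

An *infinite matching* is a sequence of pairs $(u_n,v_n)$ such that $u_m\leadsto v_n$ exactly when $m=n$.

**Lemma 9.** *If there is no infinite matching, then every set $\mathrm{pre}(Y)$ is a finite union of limits of columns.*

**Proof.** Let $X=\mathrm{pre}(Y)$, and let $K$ be the closure of the set of columns of the words of $Y$. Every member of $K$ is included in $X$. Suppose that no finite subfamily of $K$ covers $X$. Then some ultrafilter $\mathcal U$ on $X$ contains $X\setminus N$ for all $N\in K$.

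For each $u\in X$, choose $v(u)\in Y$ with $u\leadsto v(u)$. The set

$$N^*=\{w\mid\{u\in X\mid w\leadsto v(u)\}\in\mathcal U\}$$

is the limit along $\mathcal U$ of the columns of the $v(u)$, so $N^*\in K$. Choose $u_0,u_1,\dots$ in $X$ successively so that

$$u_n\notin N^*,\qquad u_n\not\leadsto v(u_m),\qquad u_m\not\leadsto v(u_n)\qquad(m<n).$$

Each of these finitely many conditions on $u_n$ defines a member of $\mathcal U$. For the last one, this is because $u_m\notin N^*$. The pairs $(u_n,v(u_n))$ form an infinite matching. ∎

For an $\mathsf R$-set $A$, put $A^\perp=\Gamma^*\setminus\mathrm{post}(A)$. If $A=\Gamma^*\setminus\mathrm{pre}(Y)$, then $Y\subseteq A^\perp$, and therefore

$$A=\Gamma^*\setminus\mathrm{pre}(A^\perp).\tag{1}$$

We encode the pairs $(A,A^\perp)$ of finite width by infinite words. A *$k$-code* is a sequence $\gamma=(\delta_n,F_n,F'_n)_{n\ge0}$, with $\delta_n:[k]\times\Gamma\to[k]$ and $F_n,F'_n\subseteq[k]$. A word of length $n$ is read from state 1 using $\delta_0,\dots,\delta_{n-1}$. It belongs to $A_\gamma$ if it ends in $F_n$, and to $B_\gamma$ if it ends in $F'_n$. These memberships depend only on the first $n+1$ letters of $\gamma$.

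Two sets of widths $k'$ and $k''$ have a $k'k''$-code, whose states are pairs of residuals. The $k$-codes of a given pair form a closed set, which has a lexicographically least element if it is nonempty. Let $C_k$ be the set of least $k$-codes of the pairs $(A,A^\perp)$, where $A$ is an $\mathsf R$-set.

The language $C_k$ is effectively $\omega$-regular. Indeed, MSO over $(\mathbb N,<)$ can quantify over codes and finite words, and it can express ⇝. It can therefore say that $A_\gamma=\Gamma^*\setminus\mathrm{pre}(B_\gamma)$, that $B_\gamma=\Gamma^*\setminus\mathrm{post}(A_\gamma)$, and that no smaller code defines the same pair.

By Lemma 8 we can compute a number $k_*$ with the following property: whenever $Y$ has width at most 3, the pair associated with $\Gamma^*\setminus\mathrm{pre}(Y)$ has a $k_*$-code.

**Lemma 10.** *If ⇝ is not tame, then some $C_k$ is uncountable.*

**Proof.** Suppose first that there is an infinite matching. The words $v_n$ are distinct. By König's lemma we may pass to a subsequence and find an infinite word whose common prefix with $v_{n+1}$ is longer than $v_n$, for all $n$. The $v_n$ then have, together, at most two prefixes of each length. So every subset $Y$ of them has width at most 3. The sets $\mathrm{pre}(Y)$ are pairwise distinct, and $C_{k_*}$ is uncountable.

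Otherwise, take a non-regular $\mathsf R$-set. By Lemmas 8 and 9, its pair has a code in some $C_k$. This code is not ultimately periodic, since ultimately periodic codes define regular sets. So $C_k$ is uncountable. ∎

**Lemma 11.** *If some $C_k$ is uncountable, then ⇝ has a comparator. If ⇝ has a comparator, then $C_{k_*}$ is uncountable.*

**Proof.** Let $z\{z_0,z_1\}^\omega\subseteq C_k$, with $z_0\ne z_1$ of equal length. Consider the nondeterministic automaton with states $[k]\times[k]\times Q$ and initial state $(1,1,q_0)$. On a code letter with transition map $\delta$, it guesses $(c,c')\in\Gamma^2$ and moves from $(i,j,q)$ to $(\delta(i,c),\delta(j,c'),q\cdot(c,c'))$. The *label* of a run is the pair of words guessed.

We may assume that $z_0$ and $z_1$ induce the same idempotent relation $e$ on states. To arrange this, take two distinct products of equally many blocks that induce the same relation, and raise both to a suitable power.

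The codes $\gamma^i=z\,z_0\,z_i\,z_0^\omega$, for $i\in\{0,1\}$, define distinct $\mathsf R$-sets. By (1), there are $\iota\in\{0,1\}$, $\bar u\in A_{\gamma^\iota}$ and $\bar v\in B_{\gamma^{1-\iota}}$ with $\bar u\leadsto\bar v$. Both words have length at least $|zz_0|$. Otherwise one of the two memberships would hold for both codes, and a word of some $A_\gamma$ would be related to a word of $B_\gamma$.

Write $\bar u=u_1u_2$ and $\bar v=v_1v_2$ with $|u_1|=|v_1|=|zz_0|$. The pair $(u_1,v_1)$ labels a run that reaches some state $p_0$ after $z$, and some state $p$ after $zz_0$. Since $e$ is an idempotent relation on a finite set, there is a state $r$ with $p_0\,e\,r$, $r\,e\,r$ and $r\,e\,p$. Choose $d\ge|u_2|,|v_2|$ and put

$$w_0=z_0\,z_\iota\,z_0^d,\qquad w_1=z_0\,z_{1-\iota}\,z_0^d.$$

Choose labels as follows:

- $(u,v)$ labels a run on $zz_0$ from the initial state to $r$;
- $(f(i),g(i))$ labels a run on $w_i$ from $r$ to $r$;
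- $(u_3,v_3)$ labels a run on $z_0$ from $r$ to $p$.

Set $a(s)=u\,f(s)\,u_3u_2$ and $b(s)=v\,g(s)\,v_3v_2$. The pair $(uf(s)u_3,\ vg(s)v_3)$ labels a run to $p$, as does $(u_1,v_1)$. Looking at the third component of $p$ gives $a(s)\leadsto b(s)$.

For $\alpha\in\{0,1\}^\omega$, the code $\gamma=zz_0w_{\alpha_0}w_{\alpha_1}\cdots$ belongs to $C_k$. Suppose that $s0$ is a prefix of $\alpha$. When $\gamma$ reads $a(s)$, it reads $u_2$ from the first component of $p$, using the code letters $z_\iota z_0^d$. This is also how $\gamma^\iota$ finishes reading $\bar u$, so $a(s)\in A_\gamma$. Likewise, $b(t)\in B_\gamma$ if $t1$ is a prefix of $\alpha$. Hence $a(s)\not\leadsto b(t)$, and we have a comparator.

Conversely, take a comparator as in Definition 3, and let $d>|v'|$. For $\alpha\in\{0^d0,0^d1\}^\omega$, let $Y_\alpha=\{b(s)\mid s1\text{ is a prefix of }\alpha\}$. Its words branch off $v\,g(\alpha)$ along disjoint intervals of lengths, so it has width at most 3. If $\alpha$ begins with $s0$ and $\beta$ with $s1$, then $a(s)\in\mathrm{pre}(Y_\beta)\setminus\mathrm{pre}(Y_\alpha)$. So $C_{k_*}$ is uncountable. ∎

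**Lemma 12.** *If ⇝ has a comparator, then $\mathrm{SU}(\leadsto)$ is undecidable for the formula $\mathtt{Mono}_4$, and some solvable instance with this formula has no finite-memory solution.*

**Proof.** Let $M$ be a deterministic Turing machine with configurations $c_0,c_1,\dots$, each padded with one more blank than the previous one. A halting configuration is repeated. There is a deterministic transducer $T$ that first outputs $c_0\#$, then turns each block $c_j\#$ into $c_{j+1}\#$, and produces an infinite output on every infinite input. By induction on blocks, its only fixed point is $\xi=c_0\#c_1\#\cdots$. This word is not ultimately periodic.

Player 2 first chooses the left or the right side of the arena. Player 1 writes an infinite word $\alpha$ on the left and $\beta$ on the right, and she may not write the halting state. We force $\alpha=\beta$ with observers 1 and 2, and $\alpha=T(\beta)$ with observers 3 and 4. Coding letters by bit blocks of fixed length, each requirement takes the form $\lambda=\mu$, for bit streams $\lambda$ and $\mu$ that the arena produces on the left and on the right. We describe the test for observers 1 and 2.

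On the left, once the prefix $s$ of $\lambda$ has been processed, observer 1 has seen $uf(s)$ and observer 2 has seen $vg(s)$. Before the next bit is processed, Player 2 may take an exit that leads to an unlabelled sink.

- If that bit is 0, the exit shows $u'$ to observer 1 and then visits a position labelled $x_1$.
- If it is 1, the exit shows $v'$ to observer 2 and then visits a position labelled $y_2$.

The right side treats $\mu$ in the same way, with indices 1 and 2 exchanged.

Each side has exactly one outcome that never exits, so a strategy determines $\lambda$ and $\mu$. The first conjunct of $\mathtt{Mono}_4$ fails exactly when $a(s)\leadsto b(t)$ for some prefixes $s0$ of $\lambda$ and $t1$ of $\mu$. The second fails under the same condition with $\lambda$ and $\mu$ exchanged. If $\lambda=\mu$, neither fails. If they first differ after a prefix $s$, then $a(s)\leadsto b(s)$ makes one of them fail.

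A strategy is thus strictly uniform exactly when $\alpha=\beta=\xi$. Such a strategy exists exactly when $M$ does not halt. It cannot have finite memory, since $\alpha$ would then be ultimately periodic. ∎

**Proof of Theorem 2.** Condition 2 implies condition 1, since there are countably many regular languages. It implies conditions 3 and 4 by Propositions 4, 5 and 6, which do not assume that ⇝ is regular.

If condition 2 fails, Lemmas 10 and 11 give a comparator and show that $C_{k_*}$ is uncountable. So condition 1 fails, and by Lemma 12 conditions 3 and 4 fail too. It follows that the conditions hold exactly when $C_{k_*}$ is countable, which is decidable. ∎

### 5.4 The subword order

We use the following known results.

- For each strictly increasing primitive recursive function $H$, there is a multiply-recursive $p$ such that every $\sqsubseteq$-bad sequence over at most $N$ letters with $|w_j|\le H^j(N)$ has length at most $F_{\omega^\omega}(p(N))$ [23, 22].
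- A *lossy channel system* [1] is a finite automaton that sends ($!m$) and receives ($?m$) messages through a queue, initially empty, from which messages may vanish at any time. Reachability of a control state is $\mathbf F_{\omega^\omega}$-hard [7, 22]. Finiteness of the set of reachable configurations is undecidable [16].

**Proof of Theorem 3.** Recursive enumerability follows from Proposition 6.

*Upper bound.* Take a positive safety instance of size $N$. Let $U=(U_\theta)$ be a tuple of upward-closed languages, indexed by the subformulas $\theta=\mathsf R_i\psi$, and put $P_\theta=h_i^{-1}(U_\theta)$. With the notation of Proposition 5, call $U$ *good* if Player 1 can enforce the LTL safety formula

$$\varphi^\circ\wedge\bigwedge_{\theta=\mathsf R_i\psi}\mathsf G(P_\theta\to\psi^\circ).$$

The instance is solvable exactly when a good tuple exists. In one direction, $\mathrm{post}(P_\theta)\subseteq P_\theta$, so this formula yields conditions (a) and (b). In the other, given a strictly-uniform strategy, let $U_\theta$ be the complement of the downward closure of $h_i(Y_\theta)$.

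For $m\geq N$, let $U^{\le m}$ be the tuple of upward closures of the words of length at most $m$ in $U$. Its components have deterministic automata of size elementary in $m$, and so does the safety formula [12]. If $U^{\le m}$ is not good, Player 2 can therefore force a violation within $H(m)$ steps, for a fixed strictly increasing elementary function $H$. The same strategy defeats every tuple that agrees with $U^{\le m}$ on words of length at most $H(m)$.

Consequently, if $U$ is good and $U^{\le m}$ is not, some $U_\theta$ has a minimal element $w$ with $m<|w|\le H(m)$. Apply this to $m=N,H(N),H^2(N),\dots$, for as long as $U^{\le m}$ is not good. Treating $\theta$ as a fresh letter, the words $w\theta$ so obtained form a bad sequence, because distinct minimal elements are incomparable. The bound recalled above, applied with a larger initial value, shows that $U^{\le m}$ is good for some $m\le F_{\omega^\omega}(p'(N))$, with $p'$ multiply recursive. It suffices to try all tuples generated by words of at most that length.

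*Lower bounds.* Take a lossy channel system. Add a loop $q\xrightarrow{?m}q$ for every state $q$ and message $m$, which does not change the reachable configurations. A word is *well formed* if it has the shape

$$w=t_0\,m_1\,t_1\cdots m_l\,t_l\,\langle q,t_0\rangle,$$

where the tags $t_j\in\{0,1\}$ alternate and $\langle q,t_0\rangle$ is a single letter. This word *represents* the configuration $(q,m_1\cdots m_l)$. Its *extensions* are:

- $w\,m\,(1-t_l)\,\langle q',t_0\rangle$, for each transition $q\xrightarrow{!m}q'$;
- $w\,\langle q',1-t_0\rangle$, for each transition $q\xrightarrow{?m_1}q'$, if $l\ge1$.

An *invariant* is a downward-closed language that contains $0\langle q_0,0\rangle$ and all extensions of its well-formed members.

For each reachable configuration $(q,c)$, every invariant contains a representation of some $(q,c')$ with $c\sqsubseteq c'$. This follows by induction on the run. Each extension has a subword that represents the result of its transition, and the added loops discard unwanted messages from the front of the queue.

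Conversely, let $D_0$ be the downward closure of the representations of reachable configurations and of their extensions. Consider a well-formed subword of such a representation $w$, or of an extension of $w$. If it uses the state letter of $w$, it represents a configuration obtained from that of $w$ by losses. If it uses the new state letter, it represents the result of the transition followed by losses. For a reception, this is because the subword must begin with $1-t_0$, and hence omits $m_1$. So all well-formed words of $D_0$ represent reachable configurations, and $D_0$ is an invariant.

It follows that a state $q_f$ is unreachable exactly when some invariant has no well-formed member with state $q_f$. It also follows that the reachable set is finite exactly when some invariant is finite.

In the arena, Player 2 writes letters, all seen by the single observer. Initially and after each letter, Player 1 answers "outside" (label $x_1$) or "inside" (label $y_1$). Her answers are not observed. The formula $\mathtt{Mono}_1$ says that the words declared inside form a downward-closed set $D$.

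The conditions on the initial word, on extensions and on $q_f$ can be monitored along a play by a finite automaton, which we build into the arena. A violation leads to a sink labelled with both $x_1$ and $y_1$, where $\mathtt{Mono}_1$ fails by reflexivity. The instance is thus solvable exactly when $q_f$ is unreachable. This proves hardness, since $\mathbf F_{\omega^\omega}$ is closed under complement.

Finally, drop the condition on $q_f$ and use $\mathtt{Mono}_1\wedge\mathsf Fx_1$. By König's lemma, the new conjunct says that $D$ is finite. This proves undecidability for positive formulas. ∎

## 6 Discussion

The counting criterion of Theorem 2 does not extend to all rational relations.

**Proposition 13.** *There is a rational relation with countably many $\mathsf R$-sets for which $\mathrm{SU}(\leadsto)$ is undecidable on positive safety formulas.*

**Proof.** Take $T$ and $\xi$ as in Lemma 12, for a machine that enumerates the halting programs, so that a factor $\langle e\rangle$ occurs in $\xi$ exactly when program $e$ halts. Let $u\leadsto v$ if $u$ is incomparable, in the prefix order, with $v$ or with $T(v)$. This relation is rational.

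By (1), only countably many $\mathsf R$-sets $A$ have $A$ or $A^\perp$ finite. Suppose that both are infinite. Any two words of $A$ are prefixes of a long enough word of $A^\perp$, so $A$ is a chain with a limit $\alpha$. For each $v\in A^\perp$, both $v$ and $T(v)$ are prefixes of $\alpha$. Hence $\alpha=\xi$, and by (1), $A$ is the set of all prefixes of $\xi$. So there are countably many $\mathsf R$-sets.

Now let Player 1 write an infinite word, seen by one observer. The formula $\mathsf G\,\mathsf R_1\mathit{false}$ holds exactly when she writes $\xi$. Adding the safety requirement that $\langle e\rangle$ never occurs gives an instance that is solvable exactly when $e$ does not halt. ∎

For rational relations, tameness is therefore a sufficient condition for deciding positive safety synthesis, and countability is not. We do not know the exact boundary in that class. We also leave open the complexity of positive safety synthesis over tame regular relations.

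Finally, Theorems 1 and 2 concern decidability over all architectures. Their lower bounds use four observers with erasing observations. A relation that is undecidable in our sense may become decidable when observers or strategies are restricted, as perfect recall does in [17, 18]. A classification of relations and architectures together would unify the present results with those of [9].
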